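# Preserving Fuzzy Concepts under Tensor Powers: A Strict Hierarchy and its Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tull showed that log-concave channels are forced on any monoidal theory of fuzzy concepts, under hypotheses which supply identity channels and a reference space. We determine how much of this follows from closure under tensor products alone, for channels into convex Borel subsets of separable Banach spaces. For each $n$ we construct a sub-probability channel whose $n$-th tensor power preserves fuzzy concepts, while its $(n+1)$-th violates even quasi-concavity. At the limit of this hierarchy there are exactly two maximal classes: the log-concave channels, and a degenerate class of rank one channels. For normalised channels with finite first moments, preservation of fuzzy concepts is already decided by two copies. We also refute Tull's conjecture that all normed spaces are well-behaved.

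## 1 Introduction

Suppose that a noisy process turns concepts into concepts. Will it still do so when several copies of it are run side by side?

In Gärdenfors' theory of conceptual spaces [6], a crisp concept is a convex set, and a graded concept is expected to be *quasi-concave*. Tull [14] made this compositional by taking fuzzy concepts to be log-concave functions, and processes to be the morphisms of a monoidal category $\mathbf{LCon}$ of *log-concave channels*. The choice is justified by a maximality theorem [14, Theorem 19]. It concerns monoidal categories of channels whose effects are quasi-concave and include the crisp concepts. Such a category lies inside $\mathbf{LCon}$, provided that its objects are 'well-behaved' and that it contains $[0,1]$ with enough effects.

The proof tests a channel $f$ by forming $f\otimes\mathrm{id}_{[0,1]}$, which Tull compares to complete positivity [14, Remark 20]. It thus relies on a noiseless wire. An agent who has only noisy sensors can form $f\otimes\dots\otimes f$, but has no such wire. We find how far the maximality theorem extends to this situation, for channels into convex Borel subsets of separable Banach spaces.

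- **No finite number of copies suffices.** For each $n$ there is a channel $\mathbb R\to[-1,1]$ which preserves concepts on $n$ copies and fails on $n+1$ (Theorem 6).
- **All copies together suffice, with one exception.** Suppose that a class of channels is closed under $\otimes$ and pulls crisp concepts back to quasi-concave functions. Then its members are all log-concave, or all of *rank one* (Theorem 12). No identities, composites or densities are assumed.
- **The lower bound has nearly the right rate.** Among channels with log-concave outputs, the largest defect in log-concavity that can survive $2n$ copies lies between $3/(32n)$ and $(1+\log n)/(2n-2)$, for $n\ge2$. The upper bound is independent of dimension (Theorem 14).
- **Normalisation collapses the hierarchy.** A normalised channel with finite first moments preserves fuzzy concepts on two copies exactly when it is constant, or is an affine map plus log-concave noise. One copy is not enough (Theorem 15, Examples 16).

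Tull conjectured that every normed space is well-behaved. This fails in every infinite-dimensional Banach space (Proposition 10), so his theorem does not apply to them. Ours recovers its conclusion for the separable ones (Corollary 13).

**Related work.** Our question is modelled on *tensor-stable positivity* for maps of matrix algebras. There Müller-Hermes, Reeb and Wolf [12] construct non-trivial maps with positive $n$-th tensor power, and show that for qubits only trivial maps survive all powers. The category $\mathbf{LCon}$ rests on the work of Prékopa [13] and Borell [1], and is used again in [15], which refers to [14] for maximality. For effects, the passage from quasi-concavity of a product to log-concavity goes back to Debreu and Koopmans [3]. Kolesnikov [10] characterises diffusion semigroups preserving log-concavity, and Janson and Tysk [8] treat preservation of convexity. In Euclidean spaces, the rigidity of normalised kernels already known to be log-concave follows from Dubuc's equality cases for the Prékopa–Leindler inequality [4]. We know of no earlier classification of kernels preserving log-concavity under tensor powers.

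**Structure of article.** We fix definitions (Section 2) and construct the hierarchy (Section 3). After some measure theory (Section 4) we identify its limit (Section 5), and then treat normalised channels (Section 6). We end with a toy example (Section 7).

## 2 Channels which Preserve Concepts

We follow the notation of [14]. A *convex space* is a convex algebra with a $\sigma$-algebra, and $x+_py=px+(1-p)y$. A *crisp concept* is a measurable convex subset, and a *fuzzy concept* is a measurable log-concave map to $[0,1]$. A *channel* $f\colon X\to Y$ assigns a sub-probability measure $f(x)=f(x,-)$ on $Y$ measurably to each $x$. It is *normalised* if each output $f(x)$ has mass $1$. It pulls an effect $C\colon Y\to[0,1]$ back to
$$(C\circ f)(x)=\int C\,df(x).$$
Tensor products are given by product measures.

**Convention.** The domain of a channel may be any convex space. The codomain is always a non-empty convex Borel subset of a real separable Banach space $E$, with its Borel $\sigma$-algebra, and we view outputs as measures on $E$. Linear functionals are continuous.

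By a *body* we mean a non-empty compact convex set. For points $x_0,x_1$, bodies $A_0,A_1$ and $t\in[0,1]$ we write
$$x_t=(1-t)x_0+tx_1,\qquad A_t=(1-t)A_0+tA_1.$$
Then $A_s+_pA_t=A_{s+_pt}$, and the set $\{(y,t):y\in A_t\}$ is a body. Hence the sets $\bigcup_{r\le u\le s}A_u$ are bodies, and they decrease to $A_t$ as $[r,s]$ shrinks to $t$. In particular $t\mapsto\mu(A_t)$ is upper semicontinuous for each finite measure $\mu$.

**Definition 1.** A channel $f\colon X\to Y$ is

1. *log-concave* [14] if for all $x,y\in X$, $p\in(0,1)$ and crisp concepts $A,B$ with $A+_pB$ measurable,
$$f(x+_py,A+_pB)\ge f(x,A)^pf(y,B)^{1-p};\tag{1}$$
2. *positive* if $C\circ f$ is a fuzzy concept whenever $C$ is;
3. *admissible* if $f(-,K)$ is quasi-concave for each crisp concept $K$.

Positive channels are admissible, and admissibility is the least that Gärdenfors' criterion demands.

A channel can also preserve concepts for a trivial reason. Take $f(x)=C(x)\,\omega$, for a fuzzy concept $C$ and an *arbitrary* probability measure $\omega$. The next definition extends this example by allowing a loss of mass at boundary points.

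**Definition 2 (Rank one channels).** A channel $f$ has *rank one* if, whenever $f(x_0)$ and $f(x_1)$ are non-zero, there are a probability measure $\omega$ and a continuous log-concave $c\colon[0,1]\to(0,1]$ with
$$f(x_t)\le c(t)\,\omega\quad(0\le t\le1),\qquad\text{with equality for }0<t<1.$$

If $X$ is an open convex set and $f$ is nowhere zero, this says exactly that $f(x)=C(x)\omega$ as above, since any two points lie inside a longer segment.

**Lemma 3.** Rank one channels are positive and closed under $\otimes$.

*Proof.* For tensors, multiply the functions $c$ and take the product of the measures $\omega$. Let $F=C\circ f$ for any effect $C$. If $F(x_0),F(x_1)>0$ and $0<t<1$, then
$$F(x_t)=c(t)\int C\,d\omega\ \ge\ c(0)^{1-t}c(1)^t\int C\,d\omega\ \ge\ F(x_0)^{1-t}F(x_1)^t.\qquad∎$$

For effects, two copies settle everything. This is a simple case of the phenomenon studied in [3].

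**Lemma 4.** If $F\colon X\to[0,1]$ and $F\otimes F$ is quasi-concave, then $F$ is log-concave.

*Proof.* Restricting to the diagonal shows that $F$ is quasi-concave. The midpoint of $(x_0,x_1)$ and $(x_1,x_0)$ is $(x_{1/2},x_{1/2})$, so $F(x_{1/2})^2\ge F(x_0)F(x_1)$. By induction $F(x_t)\ge F(x_0)^{1-t}F(x_1)^t$ for dyadic $t$. For other $t$, use $F(x_t)\ge\min\{F(x_r),F(x_s)\}$ with dyadic $r\uparrow t$ and $s\downarrow t$. ∎

## 3 A Strict Hierarchy

For channels there is no analogue of Lemma 4 with any fixed number of copies. To locate the exact threshold in our examples we need a standard variance bound.

**Lemma 5.** A log-concave probability density $\rho$ on $[-1,1]$ has variance at most $1/3$. Also $\sinh(x)/x\le e^{x^2/6}$.

*Proof.* The density $\rho_\lambda\propto e^{\lambda y}$ on $[-1,1]$ has variance
$$\Big(\log\frac{\sinh\lambda}{\lambda}\Big)''=\frac1{\lambda^2}-\frac1{\sinh^2\lambda}\le\frac13,$$
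with the value at $0$ given by continuity. Indeed $\sinh^2\lambda=\sum_{k\ge1}a_k\lambda^{2k}$ with $a_k=2^{2k-1}/(2k)!$. Since $a_1=1$ and $a_{k+1}\le a_k/3$, we have $\sinh^2\lambda-\lambda^2\le\frac13\lambda^2\sinh^2\lambda$. Integrating the displayed bound twice gives the second claim.

Now choose $\lambda$ so that $\rho_\lambda$ and $\rho$ have the same mean. Unless they agree almost everywhere, log-concavity makes $\{\rho>\rho_\lambda\}$ an interval, with endpoints $a,b$ say. Then $(y-a)(y-b)(\rho_\lambda-\rho)\ge0$ on $[-1,1]$. Integrating gives $\operatorname{Var}\rho\le\operatorname{Var}\rho_\lambda$. ∎

**Theorem 6 (No finite test).** For $n\ge1$ define $f_n\colon\mathbb R\to[-1,1]$ by
$$f_n(x,A)=\frac12\int_A\exp\Big(xy-\frac{nx^2}{6}\Big)\,dy.$$
This is a channel with log-concave outputs. It is neither log-concave nor of rank one. The power $f_n^{\otimes k}$ is positive for $k\le n$, and is not even admissible for $k>n$.

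*Proof.* By Lemma 5 each output has mass at most $1$, and its density is log-affine. Distinct inputs give non-proportional outputs, so $f_n$ does not have rank one. With $a=3/(2n)$, Jensen's inequality gives
$$f_n(-a,[-1,0])=f_n(a,[0,1])\ge\tfrac12e^{3/(8n)}\ge f_n\big(0,[-\tfrac12,\tfrac12]\big)+\frac3{16n}.\tag{2}$$
So $f_n$ is not log-concave.

Let $C$ be a fuzzy concept on $[-1,1]^k$ and put $F=C\circ f_n^{\otimes k}$. If $C$ vanishes almost everywhere then $F=0$. Otherwise $F$ is smooth and positive, and for $v\in\mathbb R^k$ we have
$$\partial_v^2\log F(x)=\operatorname{Var}(v\cdot y)-\frac n3\|v\|_2^2.\tag{3}$$
Here $y$ has the log-concave density proportional to $C(y)e^{x\cdot y}$. Marginals of log-concave densities are log-concave [13], and $|v\cdot y|\le\|v\|_1$. Lemma 5 therefore gives
$$\operatorname{Var}(v\cdot y)\le\tfrac13\|v\|_1^2\le\tfrac k3\|v\|_2^2.$$
Thus $F$ is log-concave when $k\le n$.

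For $k>n$, let $C$ be the crisp concept
$$K_\eta=\{y\in[-1,1]^k:|y_i-y_1|\le\eta\text{ for all }i\}.$$
As $\eta\downarrow0$, the uniform law on $K_\eta$ converges weakly to the uniform law on the diagonal. So at $x=0$ and $v=(1,\dots,1)$, the right side of (3) tends to $k^2/3-nk/3>0$. For small $\eta$, the even function $s\mapsto F(s,\dots,s)$ then has a strict local minimum at $0$, and is not quasi-concave. ∎

**Remark 7.** The failure occurs arbitrarily close to $x=0$, where $f_n$ has mass $1$. Restricting the domain gives channels with the same threshold whose outputs all have mass at least $1-\varepsilon$, for any $\varepsilon>0$. After normalisation, the outputs of $f_n$ are rescaled 'continuous Bernoulli' distributions, as used in variational autoencoders [11].

## 4 Log-Concavity in Banach Spaces

Our tests will involve only bodies. In infinite dimensions a convex Borel set need not be approximable in measure by bodies inside it, so we first show that bodies still suffice. The method is the cutting argument of Hadwiger and Ohmann [7].

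**Lemma 8 (Bodies suffice).** Let $\mu,\nu,\omega$ be finite Borel measures on $E$, and let $p\in(0,1)$.

1. If $\nu(A)\le\mu(A)$ for all bodies $A$, then $\nu\le\mu$.
2. If $\mu(A+_pB)\ge\nu(A)^p\omega(B)^{1-p}$ for all bodies $A,B$, then $\mu(C)\ge\nu(A)^p\omega(B)^{1-p}$ for all Borel sets $A,B,C$ with $C\supseteq A+_pB$.

*Proof.* The measures are inner regular for compact sets and outer regular for open sets. The closed convex hull $\widehat A$ of a compact set $A$ is compact, has the same diameter, and lies in every open half-space containing $A$.

Given a compact set $A$ and $\varepsilon>0$, there are finitely many $\nu$-null hyperplanes such that any two points of $A$ at distance at least $\varepsilon$ are strictly separated by one of them. Indeed, such pairs form a compact set. Each pair is strictly separated by uncountably many parallel hyperplanes, of which only countably many have positive measure.

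(1) Up to a null set, these hyperplanes cut $A$ into finitely many pieces of diameter at most $\varepsilon$, lying in distinct open cells. Compact subsets of distinct pieces have disjoint closed convex hulls, all within distance $\varepsilon$ of $A$. Hence $\nu(A)\le\mu\{y:d(y,A)\le\varepsilon\}$. Let $\varepsilon\downarrow0$ and use inner regularity.

(2) If the claim fails, there are compact $A,B$ and an open $U\supseteq A+_pB$ with $\mu(U)<\nu(A)^p\omega(B)^{1-p}$. Choose $\varepsilon$ so that $U$ contains the closed $\varepsilon$-neighbourhood of $A+_pB$. Call a pair of compact sets $A'\subseteq A$, $B'\subseteq B$ *bad* if
$$\mu\big(U\cap(\widehat{A'}+_p\widehat{B'})\big)<\nu(A')^p\omega(B')^{1-p}.$$
The pair $(A,B)$ is bad. We claim that a bad pair can be shrunk to a bad pair whose first set lies strictly on one side of a given $\nu$-null hyperplane $\{\ell=s\}$.

Let $\theta$ be the fraction of $\nu(A')$ lying in $\{\ell<s\}$. If $\theta\in\{0,1\}$, inner regularity proves the claim. Otherwise choose a quantile $t$ such that $B^-=B'\cap\{\ell\le t\}$ and $B^+=B'\cap\{\ell\ge t\}$ carry at least the fractions $\theta$ and $1-\theta$ of $\omega(B')$. Take compact sets $A^-\subseteq A'\cap\{\ell<s\}$ and $A^+\subseteq A'\cap\{\ell>s\}$ of nearly full measure in these parts.

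The two sets $\widehat{A^\pm}+_p\widehat{B^\pm}$ lie strictly on opposite sides of $\{\ell=s+_pt\}$, so they are disjoint. Also $\sum_\pm\nu(A^\pm)^p\omega(B^\pm)^{1-p}$ is at least $\nu(A')^p\omega(B')^{1-p}$, up to an arbitrarily small error. Hence one of the pairs $(A^\pm,B^\pm)$ is bad, as claimed.

Apply the claim to each hyperplane chosen for $A$, and then symmetrically for $B$. We obtain a bad pair with both diameters at most $\varepsilon$. For this pair $\widehat{A'}+_p\widehat{B'}\subseteq U$, contradicting the hypothesis. ∎

**Corollary 9.** A channel $f$ is log-concave iff (1) holds for all bodies in $E$. In that case
$$f(x+_py,C)\ge f(x,A)^pf(y,B)^{1-p}$$
for all Borel $A,B,C$ with $C\supseteq A+_pB$. Log-concave channels are positive and closed under $\otimes$.

*Proof.* Let $f\colon X\to Y$ be log-concave and let $A,B$ be bodies. The convex hulls of compact subsets of $A\cap Y$ and $B\cap Y$ are $\sigma$-compact subsets of $Y$, and so is their $+_p$ sum. Thus (1) applies to these hulls, and inner regularity gives it for $A,B$. Lemma 8(2) gives the Borel form and the converse.

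The last statement is due to Tull. His extended Prékopa–Leindler inequality [14, Theorem 14] says that measures satisfying the conclusion of Lemma 8(2) obey
$$\int F\,d\mu\ge\Big(\int G\,d\nu\Big)^p\Big(\int H\,d\omega\Big)^{1-p}$$
for non-negative measurable functions with $F(y+_pz)\ge G(y)^pH(z)^{1-p}$. Taking $F=G=H$ gives positivity. Taking $F,G,H$ to be the measures, under a second log-concave channel, of the sections of $C,A,B$ gives closure under $\otimes$. ∎

Tull calls a space *well-behaved* if $\{(a+_pb,p):a\in A,\ b\in B,\ p\in[0,1]\}$ is measurable for all crisp concepts $A,B$. This forces each section $A+_pB$ to be measurable. Without convexity, non-Borel sums are classical [5]. The next example shows that convexity does not prevent them, refuting the conjecture in [14, §5].

**Proposition 10.** No infinite-dimensional Banach space, with its Borel $\sigma$-algebra, is well-behaved.

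*Proof.* Let $D\subseteq\mathbb R^2$ be the closed unit disc, and let $Q$ be the compact space of probability measures on $[0,1]$ under weak convergence. Choose a normalised basic sequence $(e_k)_{k\ge-2}$. For $z\in\mathbb R^2$ and a finite signed measure $\mu$ on $[0,1]$, put
$$T(z,\mu)=z_1e_{-2}+z_2e_{-1}+\sum_{k\ge0}2^{-k}\Big(\int s^k\,d\mu(s)\Big)e_k.$$
This map is linear and injective, and restricts to a homeomorphism from $D\times Q$ onto a compact set.

Take a Borel set $G\subseteq\partial D\times[0,1]$ whose projection to $\partial D$ is not Borel [9, §14], with sections $G_z$. Let
$$A=\{(z,\mu)\in D\times Q:|z|<1\text{ or }\mu(G_z)=1\},\qquad B=\{0\}\times Q.$$
The set $A$ is Borel because $(z,\mu)\mapsto\mu(G_z)$ is Borel [9, §17.E]. It is convex because $D$ is strictly convex. So $TA$ and $-TB$ are crisp concepts. For $z\in\partial D$, the point $\frac12T(z,0)$ lies in $TA+_{1/2}(-TB)$ iff $(z,\mu)\in A$ for some $\mu$, that is, iff $G_z\ne\emptyset$. Hence this sum is not Borel. ∎

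## 5 The Two Maximal Classes

Tull's argument uses the crisp concept $\{(y,t):y\in A_t\}$, with the identity wire carrying $t$. Lacking that wire, we ask instead that many outputs lie in $A_t$ for some common $t$. This costs only a linear factor and one copy, by a count familiar from scenario optimisation [2].

**Lemma 11 (Hull inequality).** Let $n\ge2$ and let $h$ be a channel with $h^{\otimes n}$ admissible. For inputs $w_0,w_1$ and bodies $S_0,S_1$,
$$\min_{i=0,1}h(w_i,S_i)^n\le n\Big(\max_th(w_{1/2},S_t)\Big)^{n-1}.\tag{4}$$
Hence if all tensor powers of $h$ are admissible, then
$$\min_{i=0,1}h(w_i,S_i)\le\max_th(w_{1/2},S_t).\tag{5}$$

*Proof.* The set $K=\bigcup_t(S_t)^n$ is the convex hull of $(S_0)^n\cup(S_1)^n$, so it is a body. Put $\mu=h(w_{1/2})$. Admissibility, applied at the inputs $(w_i,\dots,w_i)$, shows that $\mu^{\otimes n}(K)$ is at least the left side of (4).

For $y\in\bigcup_tS_t$, the set $\{t:y\in S_t\}$ is a compact interval. Its left endpoint $\tau(y)$ is lower semicontinuous in $y$. If $(y_1,\dots,y_n)\in K$, the $n$ corresponding intervals intersect, so they all contain the largest of their left endpoints. Thus for some $i$ we have $y_j\in S_{\tau(y_i)}$ for all $j\ne i$. By Fubini's theorem, each of these $n$ events has measure at most $(\max_t\mu(S_t))^{n-1}$. This proves (4), and taking $n$-th roots as $n\to\infty$ gives (5). ∎

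What remains is to control where the maximum in (5) is attained. If all outputs are log-concave, symmetry places it at $t=1/2$. Otherwise, copies of a single offending output can be used to push it to the endpoints.

**Theorem 12 (Two maximal classes).** Let $\mathcal F$ be a class of admissible channels into convex Borel subsets of separable Banach spaces, closed under $\otimes$. Then every member of $\mathcal F$ is log-concave, or every member has rank one.

Conversely, both of these classes are closed under $\otimes$ and consist of positive channels, and neither contains the other.

*Proof.* The converse follows from Lemma 3 and Corollary 9, with the identity on $[0,1]$ and the state $\frac12(\delta_0+\delta_1)$ separating the classes. For the main claim, consider the following property of a measure $\mu$:
$$\mu(A_{1/2})^2\ge\mu(A_0)\mu(A_1)\quad\text{for all bodies }A_0,A_1.\tag{6}$$

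**Case 1: every output of every member of $\mathcal F$ satisfies (6).** Fix $f\in\mathcal F$, inputs $x_0,x_1$ and bodies $A_0,A_1$. Apply (5) with
$$h=f\otimes f,\quad w_0=(x_0,x_1),\quad w_1=(x_1,x_0),\quad S_t=A_t\times A_{1-t}.\tag{7}$$
Since $A_t+_{1/2}A_{1-t}=A_{1/2}$, we get from (6) that
$$f(x_0,A_0)f(x_1,A_1)\le\max_tf(x_{1/2},A_t)f(x_{1/2},A_{1-t})\le f(x_{1/2},A_{1/2})^2.$$
By induction, $F(t)=f(x_t,A_t)$ satisfies $F(t)\ge F(0)^{1-t}F(1)^t$ at dyadic $t$.

For general $t\in(0,1)$, take dyadic $r<t<s$ and let $B=\bigcup_{r\le u\le s}A_u$. Admissibility gives $f(x_t,B)\ge\min\{F(r),F(s)\}$. As $r\uparrow t$ and $s\downarrow t$, the left side decreases to $F(t)$. So (1) holds for bodies, and $f$ is log-concave by Corollary 9.

**Case 2: some output $\mu=g(z)$, with $g\in\mathcal F$, violates (6) at $A_0,A_1$.** The function $\psi(t)=\mu(A_t)\mu(A_{1-t})$ is upper semicontinuous and symmetric about $1/2$, and its maximum $M$ exceeds $\psi(1/2)$. Let $a<1/2$ be its largest maximiser in $[0,1/2]$. Put
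$$R_0=A_a\times A_{1-a},\qquad R_1=A_{1-a}\times A_a,$$
and
$$\beta(t)=\frac{(\mu\otimes\mu)(R_t)}{M}=\frac{\psi(a+t(1-2a))}{M}.$$
Then $\beta(0)=\beta(1)=1$, while $\beta(t)<1$ for $0<t<1$.

Now take any $f\in\mathcal F$, inputs $x_0,x_1$ and bodies $A,B$. We claim that
$$f(x_{1/2},A)\,f(x_{1/2},B)\ge f(x_0,A)\,f(x_1,B).\tag{8}$$
Call the right side $P$, and assume $P>0$. Let $T_0=A\times B$, $T_1=B\times A$, and $\kappa(t)=(f(x_{1/2})\otimes f(x_{1/2}))(T_t)$. Apply (5) with
$$h=g^{\otimes2N}\otimes f\otimes f,\quad w_i=(z,\dots,z,x_i,x_{1-i}),\quad S_i=(R_i)^N\times T_i.$$
Both values $h(w_i,S_i)$ equal $M^NP$. So the set $\{t:\beta(t)^N\kappa(t)\ge P\}$ is non-empty for every $N$. These sets are compact and decreasing, so they have a common point, which must be $0$ or $1$. Both $\kappa(0)$ and $\kappa(1)$ equal the left side of (8), proving the claim.

It remains to deduce that $f$ has rank one. Suppose that $f(x_0),f(x_1)\ne0$, and choose a body $L$ to which both give positive mass. For any body $B$ put
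$$u(t)=\log f(x_t,B),\qquad v(t)=\log f(x_t,L).$$
Both functions are concave by Lemma 4, and $v$ is finite on $[0,1]$. By (8), for all $s,t\in[0,1]$,
$$u\big(\tfrac{s+t}2\big)+v\big(\tfrac{s+t}2\big)\ge u(s)+v(t).\tag{9}$$

If $u$ is finite at some $s$, then (9) makes it finite at $s/2$ and $(s+1)/2$. By iteration and concavity it is then finite on $(0,1)$. In this case (9) shows that $r\mapsto u(t+r)+v(t-r)$ is maximal at $r=0$. So $u'(t)=v'(t)$ wherever both derivatives exist. Both functions are locally Lipschitz on $(0,1)$, so $u-v$ is constant there.

Thus $e^{-v(t)}f(x_t,B)$ is independent of $t\in(0,1)$ for every body $B$. By Lemma 8(1), $f(x_t)=c(t)\omega$ on $(0,1)$, where $\omega$ is a probability measure and $c$ is a constant multiple of $e^v$. Since $v$ is bounded and concave, $c$ extends to a continuous log-concave map $[0,1]\to(0,1]$.

Finally, let $i\in\{0,1\}$. Either $u(i)=-\infty$, or $u$ is finite on $(0,1)$ and concavity gives $u(i)\le\lim_{t\to i}u(t)$. In both cases $f(x_i,B)\le c(i)\omega(B)$. By Lemma 8(1) again, $f(x_i)\le c(i)\omega$. ∎

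**Corollary 13.**

1. For a channel $f$ as in our convention, the following are equivalent: all tensor powers of $f$ are admissible; all are positive; $f$ is log-concave or has rank one.
2. Let $\mathbf C$ be a monoidal category of channels between convex Borel subsets of separable Banach spaces. If its effects are quasi-concave and include the crisp concepts, then $\mathbf C\subseteq\mathbf{LCon}$.

*Proof.* For (1), apply Theorem 12 to the powers of $f$. In (2) all morphisms are admissible. If some object has two distinct points, its identity does not have rank one, and Theorem 12 gives the claim. Otherwise all morphisms are scalars. ∎

The hull inequality also shows that the examples of Section 3 are nearly extremal. Define the *defect* of a channel by
$$\Delta(f)=\sup\Big(\sqrt{f(x_0,A_0)f(x_1,A_1)}-f(x_{1/2},A_{1/2})\Big),$$
where the supremum is over all inputs and bodies.

**Theorem 14 (Rate of the hierarchy).** For $n\ge2$, let $\Delta_n$ be the supremum of $\Delta(f)$ over channels $f$ with log-concave outputs and with $f^{\otimes2n}$ admissible. Then
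$$\frac3{32n}\le\Delta_n\le\frac{1+\log n}{2n-2}.$$
The same bounds hold with 'positive' in place of 'admissible'.

*Proof.* The lower bound is (2) for $f_{2n}$. For the upper bound, write $r^2=f(x_0,A_0)f(x_1,A_1)$ and $q=f(x_{1/2},A_{1/2})$, and assume $r>0$. The outputs satisfy (6), so applying (4) to (7) gives $r^{2n}\le nq^{2n-2}$. Therefore
$$q\ge r\exp\Big(-\frac{\log(1/r)+\frac12\log n}{n-1}\Big)\ge r-\frac{r\log(1/r)+\frac r2\log n}{n-1}.$$
Now use $r\le1$ and $r\log(1/r)\le\frac12$. ∎

## 6 Normalised Channels

By Remark 7, the hierarchy stays strict when the loss of mass is arbitrarily small. When no mass is lost, it collapses for channels with finite first moments, and so for all channels into bounded spaces.

**Theorem 15 (Two copies suffice).** Let $f\colon X\to Y\subseteq E$ be normalised, with $\int\|y\|\,f(x,dy)<\infty$ for every $x$. The following are equivalent.

1. $f\otimes f$ is positive.
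2. Either $f$ is constant, or $f(x)$ is the law of $a(x)+Z$, where $a\colon X\to E$ is affine and $Z$ has a fixed log-concave law.
3. All tensor powers of $f$ are positive.

*Proof.* The channels in (2) have rank one or are log-concave, so (2) implies (3), which implies (1). Assume (1). Let $V_x$ have law $f(x)$, and put $a(x)=\mathbb EV_x$ and $\varphi_x(\ell)=\mathbb Ee^{i\ell(V_x)}$.

*Step 1: convexity is preserved.* Let $H\ge0$ be convex and Lipschitz on $E^2$. Then $e^{-\varepsilon H}$ is a fuzzy concept, so
$$w\mapsto-\varepsilon^{-1}\log\int e^{-\varepsilon H}\,d(f\otimes f)(w)$$
is convex. Letting $\varepsilon\downarrow0$ shows that $w\mapsto\int H\,d(f\otimes f)(w)$ is convex. Applying this to $\max\{H,-R\}+R$ and letting $R\to\infty$ removes the sign condition. Taking $H$ and $-H$ linear shows that $a$ is affine.

*Step 2: a convolution identity.* For independent $V_x,V'_{x'}$, the probability that $\ell(V_x)+\ell(V'_{x'})\le s$ is symmetric in $(x,x')$. Both it and its complement are quasi-concave, as $f$ is normalised. So it takes equal values at $(x_0,x_1)$ and $(x_{1/2},x_{1/2})$. Hence
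$$\varphi_{x_0}\varphi_{x_1}=\varphi_{x_{1/2}}^2.\tag{10}$$

*Step 3: means determine laws.* Let $\Lambda$ be a linear functional on $E^2$, and let $w_0,w_1\in X^2$. Write $\lambda_t$ for the law of $\Lambda$ under $(f\otimes f)(w_t)$, and $\chi_t$ for its characteristic function. We claim that if $\lambda_0,\lambda_1$ have equal means, then they are equal.

Put $D=\frac12(\lambda_0+\lambda_1)-\lambda_{1/2}$, with Fourier transform $\widehat D$. By (10), $\chi_0\chi_1=\chi_{1/2}^2$, so
$$\widehat D\cdot\Big(\frac{\chi_0+\chi_1}2+\chi_{1/2}\Big)=\Big(\frac{\chi_0-\chi_1}2\Big)^2.\tag{11}$$
Equality of means gives $\chi_0(\tau)-\chi_1(\tau)=o(\tau)$ as $\tau\to0$. Thus $\widehat D(\tau)/\tau^2$ is bounded and tends to $0$ at the origin.

By Step 1, the continuous function $U(s)=\int|y-s|\,dD(y)$ is non-negative. For a standard normal variable $N$ we have
$$\int|y-s|e^{-\varepsilon^2s^2/2}\,ds=\text{const}+2\,\mathbb E\frac{1-\cos(\varepsilon Ny)}{(\varepsilon N)^2},$$
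because both sides are even in $y$ with second derivative $2e^{-\varepsilon^2y^2/2}$. Integrate this against $D$, which has total mass zero. The integrands are non-negative and $|D|$ has a finite first moment, so Fubini's theorem gives
$$\int U(s)e^{-\varepsilon^2s^2/2}\,ds=-2\,\mathbb E\frac{\operatorname{Re}\widehat D(\varepsilon N)}{(\varepsilon N)^2}.$$
As $\varepsilon\downarrow0$, the right side tends to $0$ and the left side increases to $\int U$. So $U=0$, and $D=\frac12U''=0$ as a distribution. Now (11) gives $\chi_0=\chi_1$.

*Step 4: the noise is fixed.* If $a$ is constant, Step 3 shows that $f$ is constant. Otherwise choose inputs $z_0,z_1$ and a functional $\ell_*$ with $\ell_*(a(z_1)-a(z_0))=1$. Let $\zeta_x$ be the characteristic functional of $V_x-a(x)$.

Given $x_0,x_1$ and $\ell$, put $d=\ell(a(x_1)-a(x_0))$. The functional $\Lambda(y,y')=\ell(y)-\frac dk\ell_*(y')$ has equal means at $(x_{j/k},z_0)$ and $(x_{(j+1)/k},z_1)$, for $0\le j<k$. By Step 3,
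$$\zeta_{x_{j/k}}(\ell)\,\zeta_{z_0}(-d\ell_*/k)=\zeta_{x_{(j+1)/k}}(\ell)\,\zeta_{z_1}(-d\ell_*/k).$$
Each factor $\zeta_{z_i}(-d\ell_*/k)$ is $1+o(1/k)$, since the variables are centred, and it does not depend on $j$. Hence $\zeta_{x_1}(\ell)=(1+o(1/k))^k\zeta_{x_0}(\ell)$. Letting $k\to\infty$ shows that $V_x-a(x)$ has the law of a single random vector $Z$.

*Step 5: the noise is log-concave.* Let $T\colon E\to\mathbb R^m$ be continuous and linear. Let $\rho$ be the density of $TZ$ plus independent Gaussian noise of covariance $\sigma^2I$. For $b,v\in\mathbb R^m$ and $\varepsilon>0$, consider the fuzzy concept
$$C(y,y')=\exp\Big(-\frac{|b+\varepsilon\ell_*(y'-a(z_0))v-T(y-a(z_0))|^2}{2\sigma^2}\Big).$$
Its pullback at $(z_0,z_t)$ is a constant multiple of $\rho_\varepsilon(b+\varepsilon tv)$, where $\rho_\varepsilon(b)=\mathbb E\rho(b+\varepsilon\ell_*(Z)v)$. So the positive function $\rho_\varepsilon$ is log-concave on every segment $[b,b+\varepsilon v]$, and hence on every line parallel to $v$. Since $\rho$ is bounded and continuous, $\rho_\varepsilon\to\rho$ as $\varepsilon\downarrow0$. As $v$ was arbitrary, $\rho$ is log-concave.

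A log-concave density defines a log-concave measure [13]. Log-concavity passes to weak limits, and a Borel probability measure on $E$ is log-concave if all its finite-dimensional continuous linear images are [1, §2]. Letting $\sigma\downarrow0$ completes the proof. ∎

**Examples 16.**

1. One copy is not enough. On $[-1,1]$ let $f(x,dy)=\frac12(1+xy)\,dy$. Every effect pulls back to a non-negative affine function, so $f$ is positive. The output variance $\frac13-\frac{x^2}9$ depends on $x$, so $f\otimes f$ is not positive.
2. Log-concave probability measures on $E$ have finite moments [1]. So the normalised log-concave channels into $E$ are exactly the affine maps with added log-concave noise, extending the Euclidean consequence of [4].
3. A Gaussian encoder $x\mapsto\mathcal N(m(x),\Sigma(x))$ preserves fuzzy concepts on two copies iff $m$ is affine and $\Sigma$ is constant.

## 7 Toy Application: A Panel of Tasters

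Let $x\in\mathbb R$ measure a dish on a scale from bitter to sweet. We can read $f_n(x)$ as the response of a taster, who either reports a score in $[-1,1]$ or declines to answer. A larger $n$ describes a taster who declines more readily when the flavour is strong.

Serve one dish to each member of a panel of independent tasters. If the panel has at most $n$ members, every fuzzy concept of their scores defines a fuzzy concept of the menu. Now add one more member, and take the crisp concept 'the panel agrees', given by $K_\eta$ in Theorem 6. It holds to a greater degree for a uniformly slightly sweet menu, and for a uniformly slightly bitter one, than for the neutral menu between them. Gärdenfors' criterion fails, although no concept of a smaller panel could have revealed this.

**Future work.** We have not determined whether the logarithm in Theorem 14 is necessary, or whether the moment assumption in Theorem 15 can be removed. It would also be interesting to find the maximal classes for outputs in convex spaces which do not embed in vector spaces, such as semi-lattices.

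## References

[1] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12 (1974), 239–252.

[2] G. Calafiore and M. C. Campi. The scenario approach to robust control design. *IEEE Trans. Automat. Control* 51 (2006), 742–753.

[3] G. Debreu and T. C. Koopmans. Additively decomposed quasiconvex functions. *Math. Programming* 24 (1982), 1–38.

[4] S. Dubuc. Critères de convexité et inégalités intégrales. *Ann. Inst. Fourier* 27 (1977), 135–165.

[5] P. Erdős and A. H. Stone. On the sum of two Borel sets. *Proc. Amer. Math. Soc.* 25 (1970), 304–306.

[6] P. Gärdenfors. *The Geometry of Meaning*. MIT Press, 2014.

[7] H. Hadwiger and D. Ohmann. Brunn-Minkowskischer Satz und Isoperimetrie. *Math. Z.* 66 (1956), 1–8.

[8] S. Janson and J. Tysk. Preservation of convexity of solutions to parabolic equations. *J. Differential Equations* 206 (2004), 182–226.

[9] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

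[10] A. V. Kolesnikov. On diffusion semigroups preserving the log-concavity. *J. Funct. Anal.* 186 (2001), 196–205.

[11] G. Loaiza-Ganem and J. P. Cunningham. The continuous Bernoulli: fixing a pervasive error in variational autoencoders. *NeurIPS*, 2019.

[12] A. Müller-Hermes, D. Reeb and M. M. Wolf. Positivity of linear maps under tensor powers. *J. Math. Phys.* 57 (2016), 015202. arXiv:1502.05630.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973), 335–343.

[14] S. Tull. A categorical semantics of fuzzy concepts in conceptual spaces. *ACT 2021*. arXiv:2110.05985.

[15] S. Tull, R. A. Shaikh, S. S. Zemljic and S. Clark. Formalising and learning a quantum model of concepts. arXiv:2302.14822.
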